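\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Sk}{\mathrm{Sk}}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\vol}{vol}

\title{How Many Wave Steps Does It Take\\ to Hear a Random Undirected Graph?}
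\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GLAudio encodes a graph by running the discrete wave equation on its node features. We determine, up to constant factors, how many time steps make this encoding lossless for random undirected graphs with random features, in exact arithmetic. For $G(n,1/2)$ with a sufficiently large constant number of random binary feature channels, the answer is $\Theta(\sqrt{n/\log n})$, whereas linear algebra needs order $n$ steps. More generally, we find the trade-off between steps, channels and feature precision for graphs with independent edges of comparable probabilities and degree bound $\Delta\ge n^{\Omega(1)}$, given at least $C\log(en/\Delta)$ channels. The underlying phenomenon is a quadratic law: in a dense random graph, every vertex hears $\Theta(\min\{N^2\log n,n\})$ bits of a random binary feature vector in $N\ge C$ steps. The proof rests on a high-dimensional counting theorem of inverse Littlewood--Offord type for symmetric random matrices. The results are information-theoretic and do not give an efficient decoder.
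\end{abstract}

\section{Introduction}

Message-passing Graph Neural Networks (GNNs) alternate propagation with nonlinear processing. Their expressivity is described by colour refinement \cite{xu}, which identifies almost every graph within a constant number of rounds \cite{bes}. Random node features increase their power \cite{abboud,sato}, while bounded width limits it \cite{loukas} and causes over-squashing \cite{alon}. A different design first propagates the features linearly and then processes the result at each vertex. This can lose expressivity at equal depth \cite{chen}. The GLAudio architecture of Sulser, Wenckstern and Kuempel \cite{glaudio} follows this design, with the wave equation as the encoder and a sequence model as the decoder. Its authors showed that the wave signal carries the same information as the sequence $\bx,\bL\bx,\bL^2\bx,\dots$, where $\bL$ is the Laplacian and $\bx$ holds the features. They argued that compression occurs only in the encoder and should diminish as more time steps are used. This leaves open whether the compression ever disappears, and after how many steps.

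The closest earlier results concern the walk matrix, with columns $\mathbf 1,\bA\mathbf 1,\dots,\bA^{n-1}\mathbf 1$, where $\bA$ is the adjacency matrix. It is nonsingular for almost every graph \cite{ort} and then determines the graph \cite{liu}. Recent work treats walk matrices of corank two \cite{zhu} and shows that the generalized spectrum determines almost every graph \cite{xiang}. All these results use walks of length of order $n$. In the other direction, Verbitsky and Zhukovskii \cite{vz} noted that, by counting, $o(\sqrt{n/\log n})$ columns cannot identify a random graph. Inverse wave problems in which the graph itself is known are studied in \cite{mw}.

\textbf{Contribution.} We show that GLAudio with a large enough constant number of random binary channels attains the counting bound on $G(n,1/2)$: order $\sqrt{n/\log n}$ exact steps are necessary and sufficient. Theorem~\ref{thm:graph} proves the corresponding statement for inhomogeneous random graphs of any polynomial degree $\Delta$, any feature precision, and any number of random channels above $C\log(en/\Delta)$. We also determine the order of the information that a single vertex of a dense random graph receives (Corollary~\ref{cor:vertex}). Both results follow from an anticoncentration theorem for the vectors $\bz,\bL\bz,\bL^2\bz,\dots$, which holds for all small non-constant integer vectors $\bz$ at once. We do not settle exact recovery from a single channel, and in particular not from the featureless walk matrix.

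\section{Listening for Finitely Many Steps}

Graphs are simple and undirected, with vertex set $[n]$. Logarithms are natural. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. The parameters $\gamma$ and $\epsilon$ are fixed, and the other parameters may depend on $n$.

\subsection{A Short Wave Signal Encodes the Graph}

Let $\bL=\mathbf D-\bA$ be the Laplacian of $G$, and let $\bx\in\R^{n\times d_0}$. The columns of $\bx$ are called channels. For a known step size $h>0$, the encoder of \cite{glaudio} is
\[
\mathbf V^{i+1}=\mathbf V^i-h\bL\bX^i,\qquad \bX^{i+1}=\bX^i+h\mathbf V^{i+1},\qquad \bX^0=\bx,\quad \mathbf V^0=0 .
\]
We call $(\bX^0,\dots,\bX^N)$ the \emph{$N$-step signal}. By induction, $\bX^i=P_i(\bL)\bx$ for a polynomial $P_i$ of degree $i$ that depends only on $h$ and has leading coefficient $(-h^2)^i$. Hence, at every vertex $v$,
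\begin{equation}\label{eq:equiv}
(\bX^i_v)_{0\le i\le N}\quad\text{and}\quad\big((\bL^i\bx)_v\big)_{0\le i\le N}\quad\text{determine each other.}
\end{equation}

Suppose that the features are $b$-bit integers, and let $\mathcal G_\Delta$ be the set of graphs of maximum degree at most $\Delta$. Up to constant factors, the numbers of bits per vertex used to write down the signal and a member of $\mathcal G_\Delta$ are
\[
\mathcal S=d_0N(b+N\log n)\qquad\text{and}\qquad \mathcal E=\Delta\log(en/\Delta).
\]
Our main theorem says that comparing these two numbers gives the right answer.

\begin{theorem}\label{thm:graph}
For every $\gamma\in(0,1/2]$ there are $c,C>0$ with the following property. Let $n^\gamma\le\Delta\le n$, and let $G$ have independent edges with probabilities
\[
\gamma\Delta/n\le p_{uv}\le(1-\gamma)\Delta/n .
\]
Let $d_0,b,N$ be positive integers and $\bx\in\{0,\dots,2^b-1\}^{n\times d_0}$.
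\begin{enumerate}
\item[(a)] Suppose that $\mathcal S\ge C\mathcal E$, $N\ge C$ and $d_0\ge C\log(en/\Delta)$. If $\bx$ is uniformly random and independent of $G$, then w.h.p.\ $G$ is the only graph in $\mathcal G_\Delta$ with its $N$-step signal.
\item[(b)] Suppose that $\mathcal S\le c\mathcal E$. Then for any fixed $\bx$, w.h.p.\ at least $e^{cn\mathcal E}$ pairwise non-isomorphic graphs in $\mathcal G_\Delta$ have the same $N$-step signal as $G$.
\end{enumerate}
\end{theorem}

Part (b) extends the counting argument of \cite{vz}. The substance is part (a). For $G(n,1/2)$ we take $\Delta=n$, so that $\mathcal G_\Delta$ contains all graphs. With constant $d_0$ and $b=1$, the signal at the threshold then gives only $O(\sqrt{n/\log n})$ linear equations for each row of $\bL$. Uniqueness comes from integrality.

\subsection{Anticoncentration of the Wave Signal}

If two graphs have the same signal, then every row $\bz$ of the difference of their Laplacians satisfies $\bz^t\bL^i\bx=0$ for $i<N$. We therefore need to bound the probability of this event.

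\begin{definition}
A random graph is \emph{$\sigma$-noisy} if its edges are independent and $p_{uv}(1-p_{uv})\ge\sigma/n$ for all $u\ne v$.
\end{definition}

\begin{theorem}\label{thm:krylov}
For $\gamma\in(0,1)$ and $\epsilon\in(0,1/4)$ there are $c,C>0$ such that, if $G$ is $\sigma$-noisy with $\sigma\ge n^\gamma$, then w.h.p.\ the following holds. For every non-constant $\bz\in\Z^n$ with $\|\bz\|_\infty\le n$ and every $N$ with $C\le N\le c\sqrt{\sigma/\log n}$, put
\[
\bK=(\bz,\bL\bz,\dots,\bL^{N-1}\bz),\qquad q=(N/\sigma)^{(1/4-\epsilon)N^2}.
\]
Then, with $G$ held fixed:
\begin{enumerate}
\item[(i)] $\bK$ has rank at least $N/2$;
\item[(ii)] for uniform $\bx\in\{0,1\}^n$ and every $a\in\Z^N$, we have $\Prob(\bK^t\bx=a)\le q$;
\item[(iii)] an independent copy of $G$ produces the same $\bK$ from $\bz$ with probability at most $q^n$.
\end{enumerate}
\end{theorem}

The exponent is quadratic in $N$. A bound gaining only a fixed power of $n$ per step would lead to $n/\log n$ steps for $G(n,1/2)$. The difficulty is that every step reuses the same symmetric matrix. At the end of the range, the signal of a dense graph has already revealed a constant fraction of its entropy.

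We avoid conditioning on the earlier steps by a counting argument. Let $\Sk(\mu)$ be the law of the difference of two independent Poisson variables of mean $\mu/2$. For $W\in\Z^{m\times j}$ define
\[
\rho_\mu(W)=\Prob(W^t\xi=0),\qquad \Phi_\mu(W)=\Prob(BW=0).
\]
Here $\xi$ has independent $\Sk(\mu)$ entries, and $B$ is symmetric with zero diagonal and independent $\Sk(\mu)$ entries above it. We call $W$ \emph{$D$-spread} if $W\theta$ has at least $D$ nonzero entries for every nonzero $\theta\in\R^j$. For $Q\subset\Z^j$, we identify $Q^m$ with the set of $m\times j$ matrices whose rows lie in $Q$.

\begin{theorem}\label{thm:count}
Fix $\gamma\in(0,1)$ and $\epsilon\in(0,1/4)$, and let $m$ be sufficiently large. Suppose that $m^{\gamma-1}\le\mu\le1$ and $1\le j\le\sqrt{\mu m}$, and that $Q\subset\Z^j$ satisfies $|Q|\le\exp(\epsilon^2\mu m/1200)$. Then
\[
\sum_{\substack{W\in Q^m\\ W\text{ is }\epsilon m\text{-spread}}}\Phi_\mu(W)\le\Big(\frac{j}{\mu m}\Big)^{(1/2-\epsilon)jm}.
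\]
\end{theorem}

The probability that $G$ produces $j+1$ prescribed vectors is bounded by a quantity $\Phi_\mu$ that depends only on the first $j$ of them. By Theorem~\ref{thm:count}, these bounds sum to $n^{-\Omega(jn)}$. So step $j$ typically multiplies the probability of the observed trajectory by at most $n^{-\Omega(jn)}$, and summing over $j$ gives the quadratic exponent.

Theorem~\ref{thm:count} belongs to the counting form of inverse Littlewood--Offord theory \cite{fjls}. Its proof builds on the corank argument of Kahn, Koml\'os and Szemer\'edi \cite{kks} and of Hunter, Kwan, Sauermann and Sawhney \cite{hkss}, on the sumset method of Hal\'asz \cite{halasz,nv}, and on zeroing out blocks of a symmetric matrix as in \cite{cjms}. The additional ingredient is a row-by-row summation in an adaptively chosen order. It gains a factor $m^{-\Omega(j)}$ from almost every row.

\subsection{Consequences for Expressivity}

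\textbf{Graph-level tasks.} A pooling layer sees the multiset of vertex signals. If two attributed graphs have the same multiset, then their signals coincide after relabelling one of them. Under the hypotheses of Theorem~\ref{thm:graph}(a), the multiset therefore w.h.p.\ determines $G$ up to isomorphism within $\mathcal G_\Delta$, and with it every graph invariant. Under those of part (b), no choice of decoder or pooling identifies $G$.

\textbf{Over-squashing.} Fix the graph and let $\bx\in\{0,1\}^n$ be uniform. We measure what reaches a vertex $v$ by the mutual information $I_v(N)$ between $\bx$ and $(\bX_v^0,\dots,\bX_v^N)$.

\begin{corollary}\label{cor:vertex}
Fix $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] There are $c,C>0$ such that, if $G$ is $\sigma$-noisy with $\sigma\ge n^\gamma$, then w.h.p., for all $v$ and all $N\ge C$,
\[
c\min\{N^2\log n,\sigma\}\le I_v(N)\le C\min\{N^2\log n,n\}.
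\]
\item[(b)] Let $G=G(n,p)$ with $n^{\gamma-1}\le p\le1/2$. If $N\to\infty$ and $N=n^{o(1)}$, then w.h.p., uniformly in $v$,
\[
I_v(N)=\big(\tfrac14+o(1)\big)N^2\log(np).
\]
\end{enumerate}
\end{corollary}

In particular, every vertex of $G(n,1/2)$ hears a constant fraction of the entropy of all the features within $\sqrt{n/\log n}$ steps.

\textbf{Precision.} These statements concern exact samples, and the integers in \eqref{eq:equiv} have $O(b+N\log n)$ bits. Such precision is needed: if the features are fixed and each later sample is rounded to $k$ bits, the proof of Theorem~\ref{thm:graph}(b) shows that recovery requires $d_0Nk=\Omega(\mathcal E)$. Moreover, we use the encoder only through \eqref{eq:equiv}. The results thus hold equally for explicit Euler steps of the heat equation, provided that the decoder receives the whole sequence.

\section{Examples}

Table~\ref{tab:examples} evaluates Theorem~\ref{thm:graph} on several models. We call a model \emph{dense} if its edges are independent with probabilities in $[\gamma,1-\gamma]$. This covers $G(n,1/2)$ and block models with fixed probabilities in $(0,1)$, whether homophilic or heterophilic. It also covers an arbitrary graph in which each pair is flipped independently with probability $\gamma$.

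\begin{table}[h]
\caption{Order of the number of exact steps that determine the graph w.h.p.\ from uniformly random features. The constant $C$ is sufficiently large. In the last row, $\alpha\in(0,1)$ is fixed and uniqueness is within $\mathcal G_{2n^\alpha}$.}
\label{tab:examples}
\vskip 0.1in
\centering
\begin{tabular}{llll}
\toprule
Model & Channels $d_0$ & Bits $b$ & Steps\\
\midrule
Dense & $C$ & $1$ & $\sqrt{n/\log n}$\\
Dense & $C\le d_0\le n/\log n$ & $1$ & $\sqrt{n/(d_0\log n)}$\\
Dense & $C$ & $\sqrt{n\log n}\le b\le n$ & $n/b$\\
$G(n,n^{\alpha-1})$ & $\lceil C\log n\rceil$ & $1$ & $\sqrt{n^\alpha/\log n}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Discussion.} For binary features, the relevant resource is the width times the square of the depth. At constant width on dense graphs, more precise features do not change the order of the depth until they have about $\sqrt{n\log n}$ bits. Since colour refinement identifies $G(n,1/2)$ in constantly many rounds, the first row measures the cost in depth of separating propagation from processing.

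\section{Conclusion}

On random undirected graphs of polynomial degree with enough random channels, the exact wave signal becomes lossless within a constant factor of the earliest time that counting permits. This confirms, for these models, the expectation of \cite{glaudio} that more time steps remove the compression.

Our method certifies only $\Omega(\Delta)$ bits per vertex from each channel, which is why Theorem~\ref{thm:graph}(a) assumes several channels. For one non-constant binary channel on a dense graph, Theorem~\ref{thm:krylov}(iii) still shows that $O(\sqrt{n/\log n})$ steps capture a constant fraction of the entropy of the graph. The same holds for the featureless walk matrix (Remark~\ref{rem:adj}). We leave open exact recovery in these two cases, the leading constant in Theorem~\ref{thm:graph}, and polynomial-time decoding near the threshold.

\appendix

\section{Proof of Theorem \ref{thm:graph}}

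Throughout the appendices, $n$ is sufficiently large. Call a graph \emph{typical} if it lies in $\mathcal G_\Delta$ and has at least $\gamma\Delta n/4$ edges. By the Chernoff bound, $G$ is typical w.h.p.

\begin{proof}[Proof of (a)]
The graph is $\sigma$-noisy with $\sigma=\gamma^2\Delta\ge n^{\gamma/2}$. Apply Theorem~\ref{thm:krylov} with parameters $\gamma/2$ and $1/8$, and let $c_1$ be its constant $c$. Fix a typical $G$ satisfying its conclusion, and put $N'=\min\{N,\lfloor c_1\sqrt{\sigma/\log n}\rfloor\}$. If $C$ is large, the conclusion applies to $N'$.

Suppose that $H\in\mathcal G_\Delta\setminus\{G\}$ has the same signal. By \eqref{eq:equiv}, $\bL_H^i\bx=\bL^i\bx$ for $i\le N$, and so
\[
(\bL_H-\bL)\bL^i\bx=0\qquad(0\le i<N').
\]
Let $\bz$ be a nonzero row of $\bL_H-\bL$. Its entries are bounded by $n$ and sum to zero, so it is non-constant. It is determined by a vertex and the neighbourhood of that vertex in $H$. Hence it belongs to a set of vectors that does not depend on $\bx$ and has size at most
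\[
n\sum_{s\le\Delta}\binom ns\le ne^{\mathcal E}\le e^{2\mathcal E}.
\]

Fix $\bz$ in this set, and let $\bK=(\bz,\dots,\bL^{N'-1}\bz)$. Since $\bL$ is symmetric, every channel $y$ must satisfy $\bK^ty=0$. Condition on all bits of $y$ except the lowest bit of each entry. By (ii) and $\sigma/N'\ge n^{\gamma/4}$, this event has probability at most $n^{-\gamma N'^2/32}$. By (i), it also forces at least $N'/2$ entries of $y$ once the others are given, so its probability is at most $2^{-bN'/2}$. The channels are independent, and thus
\[
\Prob(\bK^t\bx=0)\le\exp\big(-c_2d_0N'(b+N'\log n)\big)
\]
for some $c_2=c_2(\gamma)>0$. If $N'=N$, we use $\mathcal S\ge C\mathcal E$. Otherwise $N'^2\log n=\Omega(\Delta)$, and we use $d_0\ge C\log(en/\Delta)$. In both cases the bound is at most $e^{-3\mathcal E}$ for large $C$. A union bound over $\bz$ concludes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
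The entries of $\bL^i\bx$ are integers of absolute value at most $2^b(2n)^i$. For fixed $\bx$, there are therefore at most $e^{2n\mathcal S}$ signals. Each typical graph has probability at most
\[
\big((1-\gamma)\Delta/n\big)^{\gamma\Delta n/4}\le e^{-\gamma^2n\mathcal E/4}.
\]
Take $c=\gamma^2/32$. The probability that $G$ is typical and that at most $e^{\gamma^2n\mathcal E/8}$ typical graphs have its signal is at most
\[
e^{2n\mathcal S}\,e^{\gamma^2n\mathcal E/8}\,e^{-\gamma^2n\mathcal E/4}\le e^{-\gamma^2n\mathcal E/16}.
\]
The claim follows because an isomorphism class has at most $n!=e^{o(n\mathcal E)}$ members.
\end{proof}

\section{Proof of Theorem \ref{thm:krylov}}\label{app:krylov}

\subsection{Preliminaries}\label{app:prelim}

Let $\T=\R/\Z$ and $\chi(t)=1-\cos2\pi t=2\sin^2\pi t$. Writing $\|t\|$ for the distance to $\Z$, we have
\begin{equation}\label{eq:chi}
8\|t\|^2\le\chi(t)\le2,\qquad \chi(t_1+\dots+t_\ell)\le\ell\sum_{i}\chi(t_i),\qquad e^{-\mu\chi(t)}\le1-\frac{\mu\chi(t)}3\quad(0\le\mu\le1).
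\end{equation}
The characteristic function of $\Sk(\mu)$ is $e^{-\mu\chi(t)}$. Denote the rows of $W\in\Z^{m\times j}$ by $W_u$. Fourier inversion gives
\begin{align*}
\rho_\mu(W)&=\int_{\T^j}\exp\Big(-\mu\sum_u\chi(\theta\cdot W_u)\Big)d\theta,\\
\Phi_\mu(W)&=\int_{(\T^j)^m}\exp\Big(-\mu\sum_{u<v}\chi(\theta_u\cdot W_v+\theta_v\cdot W_u)\Big)d\theta_1\cdots d\theta_m.
\end{align*}
The integrands are positive, so these are the largest point probabilities of $W^t\xi$ and $BW$. Omitting terms from the sums can only increase the integrals. For a Bernoulli variable we shall use
\begin{equation}\label{eq:bern}
|1-p+pe^{2\pi it}|=\big(1-2p(1-p)\chi(t)\big)^{1/2}\le e^{-p(1-p)\chi(t)}.
\end{equation}

The first lemma is an analogue of \cite[Proposition 2.1]{hkss}. For $\Sk(\mu)$ it follows from the integration by parts behind the equipartition theorem.

\begin{lemma}\label{lem:compare}
If $W$ has rank $s$ and $0\le\mu'\le\mu$, then
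$\rho_\mu(W)\le\big(\frac{1+2\mu'}{1+2\mu}\big)^{s/2}\rho_{\mu'}(W)$.
In particular, for $\mu\le1$,
\[
\rho_\mu(W)\le e^{-\mu s/2}\qquad\text{and}\qquad\rho_\mu(W)\le e^{-\mu s/6}\rho_{\mu/2}(W).
\]
\end{lemma}

\begin{proof}
Let $E(\theta)=\sum_u\chi(\theta\cdot W_u)$. Choose $\zeta_1,\dots,\zeta_s\in\R^j$ such that the vectors $y^l=2\pi W\zeta_l$ are orthonormal, and let $\partial_l$ be the derivative along $\zeta_l$. Bessel's inequality gives
\[
\sum_l(\partial_lE)^2\le\sum_u\sin^2(2\pi\theta\cdot W_u)\le2E.
\]
The numbers $\sum_l(y^l_u)^2$ lie in $[0,1]$ and sum to $s$, so
\[
\sum_l\partial_l^2E=\sum_{u,l}(y_u^l)^2\cos(2\pi\theta\cdot W_u)\ge s-E.
\]
On the torus, $\int(\partial_l^2E)e^{-\mu E}=\mu\int(\partial_lE)^2e^{-\mu E}$. Hence
\[
s\rho_\mu(W)\le(1+2\mu)\int Ee^{-\mu E}=-(1+2\mu)\frac{d}{d\mu}\rho_\mu(W).
\]
Integrating in $\mu$ proves the lemma. The special cases are $\mu'=0$ and $\mu'=\mu/2$.
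\end{proof}

\begin{lemma}\label{lem:sum}
Let $0<\mu\le1$, and let $Q\subset\Z^j$ satisfy $|Q|\le e^{\mu m/24}$. Then
\[
\sum_{W\in Q^m}\rho_\mu(W)^m\le16^m\qquad\text{and}\qquad\sum_{W\in Q^{2m}}\Phi_\mu(W)\le16^m.
\]
\end{lemma}

\begin{proof}
Let $M$ be an $m\times m$ matrix with independent $\Sk(\mu)$ entries and rows $M_1,\dots,M_m$. Following \cite{kks,hkss}, we first show that
\begin{equation}\label{eq:corank}
\Prob(\corank M=s)\le2\cdot4^me^{-\mu ms/12}.
\end{equation}
For a subspace $F\subseteq\Q^m$ of codimension $s$, let $p_F=\Prob(M_1\in F)$. This equals $\rho_\mu(W)$ for any integer matrix $W$ whose columns span $F^\perp$, so Lemma~\ref{lem:compare} applies to it. Put $\alpha=e^{-\mu m/8}$. By choosing $m-s$ rows that span, we see that row spaces with $p_F\le\alpha$ contribute at most $2^m\alpha^s$.

Now let $p_F>\alpha$. Put $k=\lceil m/2\rceil$, and take further independent vectors $Y_1,\dots,Y_k$ with independent $\Sk(\mu/2)$ entries. Consider the event that $M$ has row space $F$ and all $Y_i$ lie in $F$. By Lemma~\ref{lem:compare}, its probability is at least
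\[
\Prob(M\text{ has row space }F)\,\big(e^{\mu s/6}p_F\big)^k.
\]
On this event, choose $r$ of the $Y_i$ forming a basis of their span, and complete it to a basis of $F$ with $m-s-r$ rows of $M$. If $r<k$, then $r\le m/2$, and each remaining $Y_i$ lies in the span of the chosen $Y_i$ with probability at most $\alpha<p_F$. Each of the $s+r$ remaining rows lies in $F$ with probability $p_F$. So the event has probability at most
\[
2^mp_F^k\sum_{r\le\min\{k,m-s\}}\binom kr\Prob(Y_1,\dots,Y_r,M_1,\dots,M_{m-s-r}\text{ span }F).
\]
Cancel $p_F^k$ and sum over $F$. These row spaces contribute at most $4^me^{-\mu sk/6}$, which proves \eqref{eq:corank}.

It follows that $\E|Q|^{2\corank M}\le2(m+1)4^m\le16^m$. The equation $MW=0$ has at most $|Q|^{\corank M}$ solutions in $Q^m$, because a suitable set of $\corank M$ rows of $W$ determines the others. Since $\rho_\mu(W)^m=\Prob(MW=0)$, the first bound follows. For the second, split $W$ into halves $W',W''$ and omit from the integral all pairs within a half. This gives $\Phi_\mu(W)\le\Prob(MW''=0,\ M^tW'=0)$, and the sum of these probabilities is at most $\E|Q|^{2\corank M}$.
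\end{proof}

\subsection{Reduction to a Symmetric Matrix with Independent Entries}

For the rest of this appendix, $G$ is as in Theorem~\ref{thm:krylov}, and we set
\[
m=n-1,\qquad \mu=\frac{\sigma}{16n},\qquad i_0=\lceil2/\gamma\rceil,\qquad\Gamma=2i_0+6,\qquad\eta=\min\Big\{\frac\epsilon2,\frac{\gamma}{24(\Gamma+1)}\Big\}.
\]
Let $R_j=(2n)^{i_0+j}$. Note that $\|\bL y\|_\infty\le2n\|y\|_\infty$, and that $5R_{j+1}\le n^{\Gamma j}$ for $j\ge1$. For a matrix $W$ with $n$ rows, let $\nabla W$ be the matrix with the $m$ rows $W_{u+1}-W_u$. Taking these differences removes the effect of the degrees on the diagonal of $\bL$.

\begin{lemma}\label{lem:laplace}
For all $W,Y\in\Z^{n\times j}$, we have $\Prob(\bL W=Y)\le\Phi_\mu(\nabla W)$.
\end{lemma}

\begin{proof}
For $\Theta\in(\T^j)^n$ with rows $\theta_u$, put $\psi_{u,v}=(\theta_u-\theta_v)\cdot(W_u-W_v)$. Then $\sum_u\theta_u\cdot(\bL W)_u=\sum_{u<v}\bA_{uv}\psi_{u,v}$. By Fourier inversion and \eqref{eq:bern},
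\[
\Prob(\bL W=Y)\le\int\exp\Big(-16\mu\sum_{u<v}\chi(\psi_{u,v})\Big)d\Theta .
\]
For $1\le u<v\le m$ we have the identity
\[
\psi'_{u,v}:=(\nabla\Theta)_u\cdot(\nabla W)_v+(\nabla\Theta)_v\cdot(\nabla W)_u=\psi_{u+1,v}+\psi_{u,v+1}-\psi_{u,v}-\psi_{u+1,v+1}.
\]
The diagonal terms $\psi_{v,v}$ vanish, and every other term occurs in at most four of these identities. By \eqref{eq:chi}, $\sum_{u<v\le m}\chi(\psi'_{u,v})\le16\sum_{u<v\le n}\chi(\psi_{u,v})$. Since $\nabla\Theta$ is uniform on $(\T^j)^m$ when $\Theta$ is uniform, the lemma follows.
\end{proof}

\subsection{The First Steps}

Let $s(y)$ be the number of nonzero entries of $\nabla y$.

\begin{lemma}\label{lem:start}
W.h.p., for every non-constant $\bz\in\Z^n$ with $\|\bz\|_\infty\le n$, there is $0\le i\le i_0$ with $s(\bL^i\bz)\ge\eta m$.
\end{lemma}

\begin{proof}
We show that w.h.p.\ every $y\in\Z^n$ with $\|y\|_\infty\le R_0$ and $1\le s(y)<\eta m$ satisfies
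\[
s(\bL y)\ge\min\{\eta m,\ n^{\gamma/2}s(y)\}.
\]
This suffices, because $n^{\gamma i_0/2}\ge n$.

Fix $1\le s<\eta m$ and put $s'=\min\{\eta m,n^{\gamma/2}s\}\ge s$. A vector is specified by its first entry and by the position and new value of each change. So at most $(3nR_1)^{s'+1}\le n^{\Gamma s'}$ integer vectors $y$ have $\|y\|_\infty\le R_1$ and $s(y)\le s'$.

Let $s(y)=s$. The entries of $B\nabla y$ outside the support of $\nabla y$ are independent, which gives $\Phi_\mu(\nabla y)\le\rho_\mu(\nabla y)^{m/2}$. H\"older's inequality and Lemma~\ref{lem:compare} give
\[
\rho_\mu(\nabla y)\le\int_\T e^{-\mu s\chi(t)}dt\le(1+2\mu s)^{-1/2}.
\]
Put $s_*=\eta mn^{-\gamma/2}$, so that $2\mu s_*\ge n^{\gamma/3}$. By concavity and monotonicity,
\[
\log(1+2\mu s)\ge\min\{1,s/s_*\}\log(1+2\mu s_*)\ge\frac{s'}{\eta m}\cdot\frac\gamma3\log n .
\]
Lemma~\ref{lem:laplace} now yields $\Prob(\bL y=y')\le n^{-\gamma s'/(12\eta)}\le n^{-(2\Gamma+2)s'}$ for every $y'$. There are at most $n^{2\Gamma s'}$ relevant pairs $(y,y')$. The failure probability is therefore at most $\sum_{s\ge1}n^{-2s}=o(1)$.
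\end{proof}

\subsection{The Later Steps}

Let $J=\lfloor c\sqrt{\sigma/\log n}\rfloor$, where $c$ is small in terms of $\gamma$ and $\epsilon$. For $1\le j\le J$, let $\mathcal W_j$ be the set of $W\in\Z^{n\times j}$ such that all entries are bounded by $R_j$ in absolute value and $\nabla W$ is $\eta m$-spread. The rows of $W$ and of $\nabla W$ lie in $Q_j=\Z^j\cap[-2R_j,2R_j]^j$, and
\[
|Q_j|\le n^{\Gamma j^2}\le e^{\Gamma c^2\sigma}\le\exp(\eta^2\mu m/1200).
\]
Put $\tau_j=(j/\sigma)^{jn/2}$. Since $j\le\sqrt\sigma$, we have $\tau_j\le n^{-\gamma jn/4}$. A matrix $W$ is determined by $\nabla W$ and its first row. Theorem~\ref{thm:count}, with parameters $\gamma/2$ and $\eta$, therefore gives
\begin{equation}\label{eq:total}
\sum_{W\in\mathcal W_j}\Phi_\mu(\nabla W)\le|Q_j|\Big(\frac j{\mu m}\Big)^{(1/2-\eta)jm}\le e^{O(jn)}\tau_j^{1-2\eta}\le\tau_j^{1-3\eta}.
\end{equation}

Call a matrix with columns $w_1,\dots,w_j$ a \emph{chain} if $\bL w_l=w_{l+1}$ for all $l<j$. For a deterministic matrix $W$, let $\pi(W)$ be the probability that it is a chain. In particular, $\pi(W)=1$ if $j=1$. If $(W,w)$ denotes $W$ with a further column, then Lemma~\ref{lem:laplace} gives
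\begin{equation}\label{eq:extend}
\pi(W,w)\le\Phi_\mu(\nabla W).
\end{equation}
We claim that w.h.p.\ the following hold for all $j\le J$ and all chains $W\in\mathcal W_j$:
\begin{enumerate}
\item[(E1)] if $j<J$, then $(W,\bL w_j)\in\mathcal W_{j+1}$;
\item[(E2)] $\Phi_\mu(\nabla W)\le\tau_j^{1-4\eta}\pi(W)$;
\item[(E3)] $\rho_{1/4}(W)^n\le32^n\pi(W)$.
\end{enumerate}

\begin{proof}[Proof of the claim]
For (E1), fix $W\in\mathcal W_j$. We count the integer vectors $w$ with $\|w\|_\infty\le R_{j+1}$ and $(W,w)\notin\mathcal W_{j+1}$. For such $w$, a nontrivial combination of the columns of $\nabla(W,w)$ is supported on a set $Z$ with $|Z|<\eta m$. The coefficient of $\nabla w$ is nonzero, because $\nabla W$ is spread. Given $Z$, the vector $w$ thus lies in a fixed subspace of dimension at most $\eta m+j+1\le2\eta n$. The number of such vectors is at most
\[
2^n(3R_{j+1})^{2\eta n}\le2^nn^{2\eta\Gamma jn}\le2^nn^{\gamma jn/12}.
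\]
By \eqref{eq:total} and \eqref{eq:extend}, (E1) fails for a given $j$ with probability at most $2^nn^{\gamma jn/12}n^{-\gamma jn/5}$.

The matrices of $\mathcal W_j$ that violate (E2) form a deterministic set. The probability that one of them is a chain is at most the sum of their values $\pi(W)$. By \eqref{eq:total}, this sum is at most $\tau_j^\eta$. In the same way, Lemma~\ref{lem:sum} and $|Q_j|\le e^{n/96}$ show that (E3) fails for a given $j$ with probability at most $32^{-n}16^n$. All three bounds sum to $o(1)$ over $j\le J$.
\end{proof}

Fix a graph satisfying the claim and the conclusion of Lemma~\ref{lem:start}. Let $\bz$ and $N\le J$ be as in the theorem. Take $i\le i_0$ from Lemma~\ref{lem:start}, put $k=N-i_0$, and let
\[
W^{(j)}=(\bL^i\bz,\dots,\bL^{i+j-1}\bz)\qquad(1\le j\le k).
\]
These are chains made of columns of $\bK$. We have $W^{(1)}\in\mathcal W_1$, and hence $W^{(j)}\in\mathcal W_j$ for all $j\le k$ by (E1). In particular, $W^{(k)}$ has rank $k\ge N/2$, which is (i).

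By \eqref{eq:extend} and (E2), $\pi(W^{(j+1)})\le\tau_j^{1-4\eta}\pi(W^{(j)})$. Multiplying these inequalities gives
\[
\pi(W^{(k)})\le(N/\sigma)^{(1/4-\eta)k(k-1)n}\le(q/32)^n,
\]
where the last step uses $\eta\le\epsilon/2$ and $N\ge C$. If another graph produces the same $\bK$, then $W^{(k)}$ is a chain for that graph. This proves (iii). Finally, \eqref{eq:bern} with $p=1/2$ bounds every point probability of $(W^{(k)})^t\bx$ by $\rho_{1/4}(W^{(k)})$, which is at most $q$ by (E3). This proves (ii). \qed

\begin{remark}\label{rem:adj}
Theorems~\ref{thm:graph} and~\ref{thm:krylov} also hold with $\bA$ in place of $\bL$, and with ``nonzero'' in place of ``non-constant''. Take $m=n$ and replace $\nabla$ by the identity. Lemma~\ref{lem:laplace} then follows directly from \eqref{eq:bern} and
\[
\sum_u\theta_u\cdot(\bA W)_u=\sum_{u<v}\bA_{uv}(\theta_u\cdot W_v+\theta_v\cdot W_u).
\]
In Lemma~\ref{lem:start}, specify a vector by its nonzero entries. All other estimates are unchanged. With $\bz=\mathbf 1$, part (iii) shows that the first $c\sqrt{n/\log n}$ columns of the walk matrix of $G(n,1/2)$ have entropy $\Omega(n^2)$.
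\end{remark}

\section{Proof of Theorem \ref{thm:count}}

From Appendix~\ref{app:krylov} we use only Section~\ref{app:prelim}. We need two further lemmas. The first applies the sumset method \cite{halasz,nv}, with the Brunn--Minkowski inequality supplying the dependence on the dimension, as in \cite{hkss}.

\begin{lemma}\label{lem:container}
Let $\nu$ be a probability measure on $\T^j$ with density at most $1/\rho$, and let $0<\delta\le1/9$. Suppose that a finite set $V\subset\Z^j$ spans $\R^j$ and that $\int\chi(\theta\cdot a)\,d\nu(\theta)\le\delta$ for all $a\in V$. Then
\[
|V|\le(432\sqrt\delta)^j/\rho .
\]
\end{lemma}

\begin{proof}
Choose linearly independent $a_1,\dots,a_j\in V$, and let $M$ be the matrix with these rows. It induces an endomorphism of $\T^j$ with finite kernel $F$. Put
\[
g(\theta)=\frac1{|V|}\sum_{a\in V}\chi(\theta\cdot a),\qquad \Omega=\Big\{\theta:\ g(\theta)\le4\delta,\ \ \sum_l\chi(\theta\cdot a_l)\le4j\delta\Big\}.
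\]
Markov's inequality gives $\nu(\Omega)\ge1/2$, so $\vol\Omega\ge\rho/2$.

By \eqref{eq:chi}, for $\theta\in\Omega$ the point $M\theta$ has a representative in the Euclidean ball of radius $\sqrt{j\delta}$ about $0$. Tile $\R^j$ by closed cubes of side $\sqrt\delta$. Those meeting this ball lie in the ball of radius $2\sqrt{j\delta}$, whose volume is at most $(8\pi e\delta)^{j/2}$. So there are at most $9^j$ of them. For one such cube $\mathcal C$, the set $\Omega'=\{\theta\in\Omega:M\theta\in\mathcal C+\Z^j\}$ has volume at least $9^{-j}\rho/2$. It is a disjoint union of sets $f+\Omega_f$, where $f\in F$ and each $\Omega_f\subseteq M^{-1}\mathcal C\subset\R^j$ is compact. Let $\Omega_{f_0}$ have the largest volume.

Put $\ell=\lfloor1/(3\sqrt\delta)\rfloor\ge1/(6\sqrt\delta)$. The cube $\ell\mathcal C$ has side less than $1$. Hence $(f,y)\mapsto f+y$ is injective from $F\times M^{-1}(\ell\mathcal C)$ to $\T^j$. The $\ell$-fold sumset of $\Omega'$ therefore contains the pairwise disjoint sets
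\[
f+(\ell-1)f_0+\big(\Omega_f+\underbrace{\Omega_{f_0}+\dots+\Omega_{f_0}}_{\ell-1}\big),\qquad f\in F,
\]
and their volumes may be computed in $\R^j$. The Brunn--Minkowski inequality states that $\vol(X+Y)^{1/j}\ge\vol(X)^{1/j}+\vol(Y)^{1/j}$ for nonempty compact $X,Y\subset\R^j$. So the set indexed by $f$ has volume at least $\ell^j\vol\Omega_f$, and the sumset has volume at least $(\ell/9)^j\rho/2$.

On the sumset, \eqref{eq:chi} gives $g\le4\ell^2\delta<1/2$, and thus $\big|\sum_{a\in V}e^{2\pi i\theta\cdot a}\big|\ge|V|/2$. By Parseval's identity, its volume is at most $4/|V|$. Comparing the two bounds gives $|V|\le8(54\sqrt\delta)^j/\rho$.
\end{proof}

\begin{lemma}[Ginibre \cite{ginibre}]\label{lem:ginibre}
Let $\theta\in\T^j$ have density proportional to $\exp(-\sum_u\lambda_u\chi(\theta\cdot W_u))$, where $\lambda_u\ge0$ and $W_u\in\Z^j$. Then $\chi(\theta\cdot a)$ and $\chi(\theta\cdot a')$ have nonnegative covariance for all $a,a'\in\Z^j$.
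\end{lemma}

\begin{proof}
We recall the argument. Express the covariance through two independent copies $\theta,\theta'$, and substitute $(\theta,\theta')=(\alpha+\beta,\alpha-\beta)$. This surjective endomorphism of $\T^{2j}$ preserves Haar measure. With $f(\alpha)=\sin(2\pi\alpha\cdot a)\sin(2\pi\alpha\cdot a')$, the covariance becomes a positive multiple of
\[
\iint f(\alpha)f(\beta)\exp\Big(2\sum_u\lambda_u\cos(2\pi\alpha\cdot W_u)\cos(2\pi\beta\cdot W_u)\Big)d\alpha\,d\beta .
\]
Expanding the exponential gives a sum of squares with nonnegative coefficients.
\end{proof}

We now prove the theorem. Set
\[
r=\lfloor\epsilon m/4\rfloor,\qquad t=m-2r,\qquad k=\Big\lceil\frac m{\log m}\Big\rceil,\qquad\lambda=\frac{\mu r}{3m},\qquad\delta=\frac{3j\log^2m}{\lambda r},\qquad\beta=(432\sqrt\delta)^j.
\]
For large $m$ we have $k\le r$ and $\lambda r\ge\epsilon^2\mu m/50$, so $|Q|\le e^{\lambda r/24}$. Also $1/m\le\delta=o(1)$, because $j/(\mu m)\le m^{-\gamma/2}$. Consequently $m^{-j}\le\beta\le1$.

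\medskip
\textbf{Step 1: removing the symmetry.} Fix an $\epsilon m$-spread $W\in Q^m$. Form $S\subseteq[m]$ by keeping each index independently with probability $r/m$, and let $W_S$ consist of the corresponding rows. By \eqref{eq:chi},
\[
\E\rho_\mu(W_S)=\int\prod_u\Big(1-\frac rm+\frac rme^{-\mu\chi(\theta\cdot W_u)}\Big)d\theta\le\rho_\lambda(W).
\]
By Markov's inequality, some $S$ satisfies both $|S|\le2r$ and $\rho_\mu(W_S)\le3\rho_\lambda(W)$. Enlarging $S$ preserves the second property, so we may assume that $|S|=2r$. Let $T$ be its complement. Then $W_T$ is $2r$-spread and $\rho_\mu(W_S)\le3\rho_\lambda(W_T)$.

Condition on the block $B_{TT}$. The rows of $BW=0$ indexed by $T$ prescribe the values of $t$ independent sums $\sum_{v\in S}B_{uv}W_v$. After conditioning also on $B_{TS}$, the rows indexed by $S$ prescribe $B_{SS}W_S$. Hence
\[
\Phi_\mu(W)\le\rho_\mu(W_S)^t\,\Phi_\mu(W_S)\le3^m\rho_\lambda(W_T)^t\,\Phi_\mu(W_S).
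\]
Sum over the at most $2^m$ sets $S$, and use Lemma~\ref{lem:sum} for the sum over $W_S$. The sum in the theorem is then at most
\begin{equation}\label{eq:sigma}
6^m16^r\,\Sigma,\qquad\text{where}\qquad\Sigma=\sum_{\substack{U\in Q^t\\ U\text{ is }2r\text{-spread}}}\rho_\lambda(U)^t .
\end{equation}

\medskip
\textbf{Step 2: appending one row.} For $U\in Q^i$ with $i\ge r$, define its weight as $\omega(U)=\rho_\lambda(U)^i$. By Lemma~\ref{lem:sum}, the total weight of $Q^r$ is at most $16^r$. Let $\nu_U$ be the probability measure on $\T^j$ with density $\exp(-\lambda\sum_u\chi(\theta\cdot U_u))/\rho_\lambda(U)$, and put
\[
\kappa_U(a)=\int\chi(\theta\cdot a)\,d\nu_U(\theta),\qquad V(U)=\{a\in Q:\kappa_U(a)\le\delta\}.
\]
If $\xi$ has independent $\Sk(\lambda)$ entries, then $\kappa_U(a)=1-\Prob(U^t\xi=a)/\rho_\lambda(U)$. So at most $2/\rho_\lambda(U)$ points satisfy $\kappa_U(a)\le1/2$.

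Write $[U;a]$ for $U$ with the row $a$ appended. By \eqref{eq:chi}, $\rho_\lambda([U;a])\le\rho_\lambda(U)e^{-\lambda\kappa_U(a)/3}$, and therefore
\[
\frac{\omega([U;a])}{\omega(U)}\le\rho_\lambda(U)\,e^{-\lambda r\kappa_U(a)/3}.
\]
We sum this ratio over $a\in Q$. The points with $\delta<\kappa_U(a)\le1/2$ contribute at most $2e^{-j\log^2m}$. Those with $\kappa_U(a)>1/2$ contribute at most $|Q|e^{-\lambda r/6}\le e^{-\lambda r/8}\le e^{-j\log^2m}$. The points of $V(U)$ contribute at most $\rho_\lambda(U)|V(U)|\le2$. If $V(U)$ spans $\R^j$, Lemma~\ref{lem:container} improves this last bound to $\beta$. Altogether,
\begin{align}
\sum_{a\in Q\setminus V(U)}\omega([U;a])&\le3e^{-j\log^2m}\,\omega(U),\label{eq:outside}\\
\sum_{a\in Q}\omega([U;a])&\le5\,\omega(U),\label{eq:any}\\
\sum_{a\in Q}\omega([U;a])&\le4\beta\,\omega(U)\qquad\text{if }V(U)\text{ spans }\R^j.\label{eq:span}
\end{align}
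Furthermore,
\begin{equation}\label{eq:mono}
V(U)\subseteq V([U;a']) \qquad\text{for all }a'\in Q.
\end{equation}
Indeed, raise the coefficient of $\chi(\theta\cdot a')$ in the density from $0$ to $\lambda$. The derivative of the mean of $\chi(\theta\cdot a)$ is minus the covariance in Lemma~\ref{lem:ginibre}, so this mean does not increase.

\medskip
\textbf{Step 3: ordering the rows.} Given a $2r$-spread matrix in $Q^t$, we reorder its rows as follows. Start with its first $r$ rows. As long as the current prefix $U$ has a non-spanning set $V(U)$ and fewer than $k$ rows have been moved, append the first unused row outside the span of $V(U)$. Such a row exists: at least $2r$ rows lie outside any proper subspace, and fewer than $r+k\le2r$ have been used. When this process stops, append the remaining rows in their original order.

Reordering preserves the weight. The original matrix can be recovered from the result and the list of moved positions. Each result therefore arises from at most $(m+1)^k\le e^{2m}$ matrices. By \eqref{eq:mono}, every result lies in one of two classes:
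\begin{enumerate}
\item[(A)] each of the rows $r+1,\dots,r+k$ lies outside the set $V(U)$ of the preceding prefix $U$;
\item[(B)] $V(U)$ spans $\R^j$ for every prefix $U$ with at least $r+k$ rows.
\end{enumerate}
We sum the weights in each class one row at a time, starting with the last row. By \eqref{eq:outside} and \eqref{eq:any}, class (A) has weight at most
\[
16^r5^me^{-jk\log^2m}\le16^r5^mm^{-jm}\le16^r5^m\beta^m .
\]
By \eqref{eq:any} and \eqref{eq:span}, class (B) has weight at most $16^r5^m\beta^{t-r-k}$. Since $t-r-k\ge m-4r\ge(1-\epsilon)m$, the bound \eqref{eq:sigma} is at most
\[
e^{O(m)}\beta^{(1-\epsilon)m}\le e^{O(jm\log\log m)}\Big(\frac j{\mu m}\Big)^{(1-\epsilon)jm/2}.
\]
As $\mu m/j\ge m^{\gamma/2}$, the first factor on the right is at most $(\mu m/j)^{\epsilon jm/2}$ for large $m$. This proves the theorem. \qed

\section{Proof of Corollary \ref{cor:vertex}}

By \eqref{eq:equiv}, $I_v(N)$ is the entropy of $(\mathbf e_v^t\bL^i\bx)_{0\le i\le N}$. Theorem~\ref{thm:krylov}(ii) with $\bz=\mathbf e_v$ shows that w.h.p.
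\begin{equation}\label{eq:lower}
I_v(N)\ge(1/4-\epsilon)N^2\log(\sigma/N)
\end{equation}
for all $v$ and all $N$ in the range of that theorem. Since $I_v(N)$ is nondecreasing in $N$, the lower bound in (a) follows. The upper bound holds because $\bx$ takes $2^n$ values and $\mathbf e_v^t\bL^i\bx$ is an integer of absolute value at most $(2n)^i$.

In (b), the graph is $(np/2)$-noisy. The lower bound follows from \eqref{eq:lower}, with $\gamma/2$ in place of $\gamma$, because $\epsilon$ is arbitrary and $\log N=o(\log np)$.

For the upper bound we use the matrix Bernstein inequality \cite{tropp}: independent centred symmetric $n\times n$ matrices with $\|Z_l\|\le R$ and $\|\sum_l\E Z_l^2\|\le w$ satisfy
\[
\Prob\Big(\Big\|\sum_lZ_l\Big\|\ge y\Big)\le2n\exp\Big(-\frac{y^2}{2w+2Ry/3}\Big).
\]
Apply it to the matrices $(\bA_{uu'}-p)(\mathbf e_u-\mathbf e_{u'})(\mathbf e_u-\mathbf e_{u'})^t$ for $u<u'$, with $R=2$ and $w=2np$. Put $s=\lfloor np\rfloor$. Since $\E\bL$ acts as $np$ on the $\bL$-invariant subspace $\mathbf 1^\perp$, w.h.p.\ the norm of $\bL-s\mathbf I$ on this subspace is at most $\Lambda=10\sqrt{np\log n}$.

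The signal at $v$ is determined by the integers $\mathbf e_v^t(\bL-s\mathbf I)^i\bx$ for $i\le N$. The mean $\bar x$ of the entries of $\bx$ takes $n+1$ values, and the $i$-th integer lies within $\sqrt n\Lambda^i$ of $(-s)^i\bar x$. Therefore
\[
I_v(N)\le\log(n+1)+\sum_{i=0}^N\log(3\sqrt n\Lambda^i)=\frac{N^2}4\log(np)+O(N\log n+N^2\log\log n).
\]
The error term is $o(N^2\log np)$ when $N\to\infty$. \qed

\end{document}
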